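# From Deep to Shallow at Exponential Cost: Lower Bounds for Max-Rectifier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An, Boussaid, Bennamoun and Hu proposed to measure a deep rectifier net by rewriting it as a maximum of nets with one hidden layer. We study how many shallow nets this takes when their width is unrestricted. The minimum of two shallow nets with $k$ units each can require $2^{k-O(\sqrt k)}$ of them. This function has only one unit in its second hidden layer, a case in which two were claimed to suffice. With $d$ inputs and $l\ge 2d$ first-layer units, one second-layer unit can force $(l/2d)^{d-O(d^{2/3})}$ shallow nets, so using one per linear region is nearly optimal in the exponent. For nets with $T$ units and full skip connections, the worst case is $2^T$ up to a factor $2T$. For wide and deep nets without skip connections, it is still exponential but at most $1.976^T$.

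## 1. Introduction

Depth and skip connections are standard in modern networks, but it is hard to compare what different architectures express. An et al. (2017) suggested converting every architecture to a common form, the *max-rectifier net*. It has one hidden rectifier layer, followed by the maximum of several linear output units. The size of the converted net then measures the original.

Their Theorem 1 states that a plain net with widths $l_1,\dots,l_m$ converts to one with $\sum_i l_i$ hidden units and $2^N$ output units, where $N=\sum_i(i-1)l_i$. With skip connections, their number of outputs is doubly exponential in the depth. The proofs use their Lemma 3, which removes negative weights by the identity

$$\sigma(W\sigma(z)+b)+\sigma(-W\sigma(-z)+b)=\sigma(b)+\sigma(Wz+b),$$

where $\sigma(t)=\max(0,t)$. The identity holds for scalar $z$, but for $W=(1,1)$, $z=(1,-1)^\top$ and $b=0$ it reads $1=0$.

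A conversion still exists (Proposition 1). Could a wider hidden layer restore the claimed number of outputs? And do skip connections really increase the cost?

Our contributions are:

**i)** an exponential lower bound, valid at every width, on the number of outputs needed to remove a *single* second-layer unit;

**ii)** nearly matching bounds for nets with full skip connections;

**iii)** a proof that the worst-case cost has a smaller exponential base without these connections.

**Notations.** We write $[n]=\{1,\dots,n\}$ and apply $\sigma$ coordinatewise. The restriction of a vector $v$ to an index set $I$ is $v_I$.

**Organization.** Section 2 reviews earlier work. Sections 3, 4 and 5 treat plain nets, full skip connections and residual nets. Section 6 compares them, and Section 7 concludes.

## 2. Related Work

Mukherjee and Basu (2017) showed that $\max(0,x_1,x_2)$ has no net with one hidden layer. Brunck et al. (2026) and Zimmermann (2026) proved that two hidden layers always suffice. At unrestricted width, therefore, the step from two hidden layers to one is the only one that needs a maximum.

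Telgarsky (2016) and Safran (2026) proved exponential costs for reducing depth. Their bounds concern width, and our Lemma 5 is a standard observation of this kind. We know of no published growing lower bound on the number of outputs at unrestricted width. Villani and Schoots (2023) convert nets region by region using infinite weights. Proposition 1 is a routine variant with finite penalties.

Montúfar et al. (2014) noted that $T$ units give at most $2^T$ linear regions. Serra et al. (2018), Hinz and van de Geer (2019) and Hinz (2021) refined this layer by layer. For equal widths $l\to\infty$ and at least $l$ inputs, those layer-wise bounds remain $2^{T-o(T)}$. Theorem 7 lowers the base.

We borrow three further ideas. Lemma 3 leads to a covering problem of the type studied in halfspace range searching by Brönnimann et al. (1993). The conditioning in Lemma 4 comes from the isolation lemma of Mulmuley et al. (1987) and its extension to several near-optimal solutions by Röglin and Teng (2009). Section 4 compares gradients along a flag of subspaces, as do Koutschan et al. (2024).

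## 3. Lower Bounds for Transformations of Deep Rectifier Nets

Consider a net with input $x\in\mathbb R^d$, hidden widths $l_1,\dots,l_m$ and $T=\sum_k l_k$ units:

$$z_k=b_k+W_{k,0}x+\sum_{1\le i<k}W_{k,i}\sigma(z_i),\qquad f=b_0+a_0^\top x+\sum_{k=1}^m a_k^\top\sigma(z_k).$$

Following An et al., this net has *full skip connections*. It is *plain* if $W_{k,i}=0$ for $i\ne k-1$. A *residual* net may also use $W_{k,k-2}$ for odd $k\ge3$. A function is *shallow* if it has a net with $m=1$.

A max-rectifier net computes $\max_{j\in[n]}g_j$, where the $g_j$ are shallow and share $L$ hidden units. Let $n(f)$ be the least $n$ that represents $f$ with $L$ unrestricted. Let $L(f)$ be the least $L$ with $n$ unrestricted. Hidden layers can be pooled, so $n(f)$ is simply the least number of shallow functions with maximum $f$. It is unchanged by adding a shallow function or unused inputs.

Number the individual units $\nu=1,\dots,T$ in layer order. For $s\in\{0,1\}^T$, replace the rectifier of unit $\nu$ by multiplication by $s_\nu$. This gives affine pre-activations $z_\nu^s$ and an affine output $f^s$. The polyhedra

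$$P_s=\{x:(2s_\nu-1)z_\nu^s(x)\ge0\text{ for all }\nu\}$$

cover $\mathbb R^d$, and on $P_s$ the replacement changes nothing. Let $R$ be the least number of them that cover $\mathbb R^d$. Then $f$ has at most $R$ linear regions, and $R\le 2^T$.

**Proposition 1.** *Every rectifier net equals a max-rectifier net with $R$ outputs and at most $\min(TR,\,2^T-1)$ hidden units.*

Our main theorem limits how much this can be improved.

**Theorem 2.**

*i) The function*

$$f_k(x,y)=\min\Big(\sum_{i=1}^k\sigma(x_i),\ \sum_{i=1}^k\sigma(y_i)\Big)$$

*has a plain net of widths $(2k,1)$, and*

$$n(f_k)\ge \frac{2^{\,k-3\lceil\sqrt k\rceil}}{2k^2}.$$

*ii) Let $l\ge2d$. Over plain nets with $d$ inputs and widths $(l,1)$,*

$$\big(\lfloor l/2d\rfloor+1\big)^{d-14d^{2/3}}\le\max_f n(f)\le 2(el/d)^d.$$

*iii) Let $m\ge2$, $l\ge5$ and $r=\lfloor l/5\rfloor$. Some plain net of depth $m$ and width $l$ has*

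$$n(f),\ L(f)\ \ge\ \frac{2^{(m-1)(r-3\lceil\sqrt r\rceil)}}{2r^2}.$$

In (i) and (ii), the value claimed by An et al. is $2$. The logarithms of the two bounds in (ii) have ratio tending to $1$ as $d\to\infty$ and $l/d\to\infty$.

Note that $n(-f_k)\le2$, and that $f_k$ agrees at every point with one of just two shallow functions. Counting where shallow functions can agree with $f_k$ therefore gives nothing. The proof has to use the inequalities $g_j\le f_k$. It is given in Section 3.3, after the tools of Sections 3.1 and 3.2.

### 3.1 Two Tools

Fix integers $q\ge2$ and $r\ge1$, and put

$$A=\{0,\dots,q-1\}^r,\qquad H(v)=\{a\in A:a^\top v\ge0\}\quad(v\in\mathbb R^r).$$

Say that a function $f(u,v)$ *contains the grid* $A$ if for each $a\in A$ there is a point $u_a$ such that $f(u,v)=\min(0,a^\top v)$ near $(u_a,0)$.

An *$n$-cover* of $A$ is a list of families $\mathcal B_1,\dots,\mathcal B_n$ with two properties. Each family consists of pairwise disjoint subsets of $A$. Every $H(v)$ is a union of at most one set from each family.

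The first lemma turns a max-rectifier net into a cover, and the second shows that covers are large.

**Lemma 3.** *If $f$ contains the grid $A$ and is a maximum of $n$ shallow functions, then $A$ has an $n$-cover.*

**Proof.** Let $f=\max_jg_j$. Call a hidden unit *special* if its pre-activation vanishes on the whole subspace $v=0$, so that it has the form $\sigma(w^\top v)$. Move each $u_a$ slightly so that no other pre-activation vanishes at $(u_a,0)$. For small $v$,

$$g_j(u_a,v)=c_{j,a}+\alpha_{j,a}^\top v+\beta_j(v).$$

Here $\beta_j$ is the contribution of the special units. It is positively homogeneous and does not depend on $a$.

Since $f(u_a,0)=0$, every $c_{j,a}\le0$. Put $A_j=\{a:c_{j,a}=0\}$. Terms with $c_{j,a}<0$ do not attain the maximum near $v=0$, so

$$\min(0,a^\top v)=\max_{j:\,a\in A_j}\big(\alpha_{j,a}^\top v+\beta_j(v)\big).\tag{1}$$

By homogeneity, (1) holds for all $v$. Let $\mathcal B_j$ be the partition of $A_j$ according to the value of $\alpha_{j,a}$.

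Fix $v$. The hyperplanes of the special units cut $\mathbb R^r$ into open cones. Choose $v'$ in one of these cones so that $v'-v$ has positive coordinates and $v$ lies in the closure of that cone. On this closure $\beta_j$ is linear, with gradient $\omega_j$, say. The set

$$B_j=\{a\in A_j:\alpha_{j,a}=-\omega_j\}$$

is empty or belongs to $\mathcal B_j$. We claim that $H(v)=\bigcup_jB_j$.

If $a\in B_j$, the $j$th term of (1) vanishes at $v$, so $a^\top v\ge0$. Conversely, let $a^\top v\ge0$. Then $a^\top v'\ge0$, so some term of (1), say the $j$th, vanishes at $v'$. That term is nonpositive everywhere and differentiable at $v'$. Its gradient $\alpha_{j,a}+\omega_j$ is therefore zero, and $a\in B_j$. ∎

**Lemma 4.** *Every $n$-cover of $A$ satisfies $n\ge q^{\,r-3\lceil\sqrt r\rceil}/(2r^2)$.*

**Proof.** Put $t=\lceil\sqrt r\rceil$ and $Q=rq^{2t}$. Take $v=\xi-\eta$, where $\xi$ and $\eta$ are independent and uniform on $\{0,\dots,Q-1\}^r$. The coordinates of $v$ are independent, and each takes any given value with probability at most $1/Q$.

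For $a\in A$, the variable $a^\top\xi$ takes at most $rqQ$ values. By Cauchy–Schwarz, it equals $a^\top\eta$ with probability at least $1/(rqQ)$. Hence

$$\mathbb E\,|A\cap v^\perp|\ge q^{\,r-1-2t}/r^2.\tag{2}$$

Call a set $B\subseteq A$ *rich* for $v$ if $B\subseteq H(v)$ and $B\cap v^\perp$ has rank at least $t$. We show that, for each fixed $B$,

$$\Pr(B\text{ is rich})\le r^tq^{t^2}Q^{-t}=q^{-t^2}\le q^{-r}.\tag{3}$$

Let $I\subseteq[r]$ have size $t$ and complement $J$. For each restriction $\pi$ of a member of $B$ to $I$, put

$$\mu_\pi=\min\{b_J^\top v_J:\ b\in B,\ b_I=\pi\}.$$

This depends on $v$ only through $v_J$. If $B\subseteq H(v)$ and $b\in B\cap v^\perp$, then $b$ minimizes $b^\top v$ over $B$. In particular it attains $\mu_{b_I}$, so $b_I^\top v_I=-\mu_{b_I}$.

If $B$ is rich, there are thus a set $I$ and linearly independent restrictions $\pi_1,\dots,\pi_t$ such that

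$$\pi_i^\top v_I=-\mu_{\pi_i}\qquad(i\in[t]).$$

There are at most $r^tq^{t^2}$ choices of $I,\pi_1,\dots,\pi_t$. For each choice, these equations determine $v_I$ from $v_J$, so they hold with probability at most $Q^{-t}$. This proves (3).

A subspace of dimension below $t$ projects injectively onto some $t-1$ coordinates, so it contains at most $q^{t-1}$ points of $A$. A subset of $H(v)$ that is not rich therefore has at most $q^{t-1}$ points in $v^\perp$. The cover of $H(v)$ gives

$$|A\cap v^\perp|\le nq^{t-1}+\sum_{j=1}^n\ \sum_{B\in\mathcal B_j\text{ rich}}|B|.$$

The sets in each family have total size at most $q^r$. By (3), the right side has expectation at most $nq^{t-1}+n\le2nq^{t-1}$. Comparing with (2) proves the lemma. ∎

### 3.2 Depth Reduction and Hidden Width

**Proof of Proposition 1.** Put $e_\nu^s=\sigma(z_\nu^s)-s_\nu z_\nu^s$. This function is shallow, nonnegative, and zero on $P_s$. Writing $z_\nu$ for the true pre-activation of unit $\nu$,

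$$|\sigma(z_\nu)-s_\nu z_\nu^s|\le|z_\nu-z_\nu^s|+e_\nu^s.$$

The difference $z_\nu-z_\nu^s$ is a linear combination of the errors $\sigma(z_\mu)-s_\mu z_\mu^s$ with $\mu<\nu$. By induction, there is a constant $C$ with $|f-f^s|\le C\sum_\nu e_\nu^s$ everywhere.

Thus $g_s=f^s-C\sum_\nu e_\nu^s$ is at most $f$, with equality on $P_s$. Take the maximum over $R$ polyhedra that cover $\mathbb R^d$. Each $g_s$ uses $T$ units. Also, $z_\nu^s$ depends only on $s_1,\dots,s_{\nu-1}$, so at most $2^T-1$ different units occur. ∎

**Lemma 5.** *Let $\ell$ be a nonconstant affine function. If $f=\min(0,\ell)$ near a zero of $\ell$, then every max-rectifier net for $f$ has a hidden unit with hyperplane $\{\ell=0\}$.*

**Proof.** Otherwise some nearby zero of $\ell$ lies on no hidden hyperplane. Near that point $f$ is a maximum of affine functions, hence convex. But $\min(0,\ell)$ is not convex there. ∎

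### 3.3 Proof of Theorem 2

**i)** The identity $\min(\alpha,\beta)=\alpha-\sigma(\alpha-\beta)$ gives the net. Substitute $x=u+v$ and $y=u$, and subtract the shallow function $\sum_i\sigma(u_i)$. The result is $\min(0,h)$, where

$$h=\sum_{i=1}^k\big(\sigma(u_i+v_i)-\sigma(u_i)\big).$$

For $a\in\{0,1\}^k$ we have $h=a^\top v$ near $(2a-\mathbf 1,0)$. Apply Lemmas 3 and 4 with $q=2$ and $r=k$.

**ii)** An arrangement of $l$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}\binom lj\le(el/d)^d$ cells. The last unit splits each into at most two, so Proposition 1 gives the upper bound.

The lower bound is trivial unless $d>14d^{2/3}$. In that case put

$$r=\lceil d^{2/3}\rceil,\qquad c=\lfloor d/r\rfloor-1\ge1,\qquad p=\lfloor l/2d\rfloor+1\ge2.$$

Let $f=\min(0,h)=-\sigma(-h)$, where

$$h=\sum_{i=1}^r\sum_{j=0}^{c-1}p^j\sum_{\theta=1}^{p-1}\big(\sigma(u_{ij}+v_i-\theta)-\sigma(u_{ij}-\theta)\big).$$

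This uses $r(c+1)\le d$ inputs and $2rc(p-1)\le l$ first-layer units.

Given $a\in\{0,\dots,p^c-1\}^r$, set $u_{ij}$ to $\frac12$ plus the $j$th base-$p$ digit of $a_i$. Then $h=a^\top v$ near $(u,0)$, so $f$ contains the grid with $q=p^c$. Lemmas 3 and 4 give

$$n(f)\ge p^{\,cr-3c\lceil\sqrt r\rceil}/(2r^2).$$

Finally, $cr\ge d-4d^{2/3}$, $\ 3c\lceil\sqrt r\rceil\le6d^{2/3}$, and $2r^2\le4^r\le p^{4d^{2/3}}$.

**iii)** Put $c=m-1$. For scalars $u,v$ define

$$\tau_0=u+v,\qquad \tau_j=|\tau_{j-1}|-2^{c-j}+2^jv\quad(0<j<c),\qquad\psi=|\tau_{c-1}|.$$

At $v=0$, every sign sequence $\varepsilon_0,\dots,\varepsilon_{c-1}\in\{\pm1\}$ of the $\tau_j$ occurs for some $u$. To see this, start from $\tau_{c-1}=\varepsilon_{c-1}$ and set $\tau_{j-1}=\varepsilon_{j-1}(\tau_j+2^{c-j})$. Inductively $0<|\tau_j|<2^{c-j}$, so the signs are as required.

Near such a point $\psi$ is affine, and

$$\partial\psi/\partial v=\sum_{j=0}^{c-1}2^j\varepsilon_j\varepsilon_{j+1}\cdots\varepsilon_{c-1}.$$

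As the signs vary, this takes every odd value from $1-2^c$ to $2^c-1$. Hence $f=\min(0,h)$ contains the grid with $q=2^c$ when

$$h=\tfrac12\sum_{i=1}^r\big(\psi(u_i,v_i)-\psi(u_i,0)+(2^c-1)v_i\big).$$

Only small $v$ matters. There $h$ is computed by $c$ plain layers, in which layer $j+1$ holds five units for each $i$:

$$\sigma(\pm\tau_j(u_i,v_i)),\qquad\sigma(\pm\tau_j(u_i,0)),\qquad\sigma(1+v_i).$$

Layer $m$ holds $\sigma(-h)$. Lemmas 3 and 4 give the bound on $n(f)$ for the function of this net. The vectors $a\in A$ with $a_1=1$ define distinct hyperplanes $a^\top v=0$, so Lemma 5 gives $L(f)\ge q^{r-1}$, which suffices. ∎

## 4. Lower Bounds for Nets with Full Skip Connections

With skip connections, almost every unit can double the cost.

**Theorem 6.** *Let $l\ge1$, $m\ge2$ and $T=lm$. Some net of width $l$ and depth $m$, with full skip connections and integer weights, has*

$$n(f)\ge\frac{2^T}{(2m)^l},\qquad L(f)\ge2^{T-l}.$$

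For $l=1$, Proposition 1 is thus optimal within a factor $2T$ in outputs and a factor $2$ in hidden units. Neither bound can be avoided by spending more of the other resource.

**Proof.** We first choose positive integers $\lambda_1,\dots,\lambda_{m-1}$ such that

$$\varphi(s)=\prod_{i=1}^{m-1}(1+\lambda_i)^{s_i}$$

agrees with each affine function on at most $m$ points of $\{0,1\}^{m-1}$. For each set of $m+1$ such points, fix a nontrivial affine dependence $(\kappa_s)$. Agreement on that set forces $\sum_s\kappa_s\varphi(s)=0$. The left side is a nonzero polynomial in $\lambda$, because the $\varphi(s)$ are distinct monomials in the $1+\lambda_i$. Choose $\lambda$ outside the zero sets of these finitely many polynomials.

The inputs are $x_{c,i}$ for $c\in[l]$ and $0\le i<m$, together with $x_*$. Define

$$h_{c,0}=x_{c,0},\qquad h_{c,i}=h_{c,i-1}+\lambda_i\sigma(h_{c,i-1}+x_{c,i})\quad(0<i<m),\tag{4}$$

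$$F=\sum_{c=1}^l h_{c,m-1},\qquad f=-\sigma(F+x_*).$$

Suppose that $f=\max_{j\in[n]}g_j$ with the $g_j$ shallow. Order the inputs lexicographically by $(c,i)$, with $x_*$ last. For $s=(s_1,\dots,s_l)$ with $s_c\in\{0,1\}^{m-1}$, define a test point whose $\nu$th coordinate is $\pm K^\nu$. The sign of $x_{c,i}$ is $2s_{c,i}-1$ for $i\ge1$, and all other signs are positive.

Take $K$ large in terms of the weights of $f$ and of the $g_j$. At the test point, unit $(c,i)$ of (4) is active exactly when $s_{c,i}=1$, and the last unit is active. So $f$ is affine nearby, and

$$\partial f/\partial x_{c,0}=-\varphi(s_c).$$

The pre-activation of a nonconstant hidden unit of $g_j$ is dominated by the last input on which it depends. It is nonzero at every test point. If the unit depends on $x_{c,0}$, its activity indicator is a constant, or $s_{c',i}$, or $1-s_{c',i}$, for some $c'\ge c$. Hence $\partial g_j/\partial x_{c,0}$ at the test points is an affine function of $s_c,\dots,s_l$.

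If $g_j=f$ at a test point, their gradients agree there, because both are locally affine and $g_j\le f$. Given $s_{c+1},\dots,s_l$, this leaves at most $m$ choices of $s_c$. Each $g_j$ therefore equals $f$ at no more than $m^l$ of the $2^{T-l}$ test points. This proves the bound on $n(f)$.

The gradients of $F$ at the test points are distinct: for $i\ge1$, the derivative $\partial F/\partial x_{c,i}$ is nonzero exactly when $s_{c,i}=1$. Now change $x_*$ to $-F$ at each test point. Lemma 5 then applies to $2^{T-l}$ distinct hyperplanes, which proves the bound on $L(f)$. ∎

## 5. Upper Bounds for Plain and Residual Networks

Call hidden layer $k$ a *cut* if $W_{j,i}=0$ whenever $i<k<j$. Every layer of a plain net is a cut, and so is every odd layer of a residual net.

**Theorem 7.** *Suppose that the first hidden layer is a cut and that $T_c$ units lie in cuts. Put $\gamma=\sqrt{765}/14<1.976$. In every input dimension,*

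$$R\le\binom T{l_1}\,2^{\,l_1+m}\,\gamma^{T_c}\,2^{\,T-T_c}.$$

We count patterns twice, once from the input and once from the output. The second count uses the upper bound theorem (McMullen, 1970) in the following form. A $D$-dimensional polytope with at most $N$ facets, where $N>D$, has at most $\sum_{j=0}^D2^jh_j$ nonempty faces, itself included. Here $h_j=h_{D-j}=\binom{N-D-1+j}{j}$ for $j\le D/2$.

Put $\rho=49/36$.

**Lemma 8.** *The nonnegative vectors in an affine subspace of $\mathbb R^l$ of codimension $\delta$ have at most $4(9/4)^l\rho^{-\delta}$ different supports.*

**Proof.** Add a constraint $\sum_i y_i\le M$, with $M$ large enough to retain every support. If there are any such vectors, this gives a polytope with at most $l+1$ facets and dimension $D=l-\delta'$, where $\delta'\ge\delta$. The support is constant on the relative interior of each face.

For $j\le D/2$ we have $2^{D-j}\le(9/4)^D(32/81)^j$, since the ratio of the two sides is $(9/8)^{D-2j}$. The number of faces is therefore at most

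$$2\sum_{j\le D/2}\binom{\delta'+j}{j}2^{D-j}\le2\Big(\frac94\Big)^D\Big(1-\frac{32}{81}\Big)^{-\delta'-1}=\frac{162}{49}\Big(\frac94\Big)^l\rho^{-\delta'}.$$

This is at most the stated bound. ∎

**Proof of Theorem 7.** All pre-activations depend on the input only through the first layer, and covers pull back under affine maps. We may therefore assume that $d=l_1$ and $W_{1,0}$ is the identity.

*Generic biases.* For almost all biases, any of the functions $z_\nu^s$ with the same $s$ and a common zero have linearly independent gradients. Indeed, the gradients do not depend on the biases. For each dependent set, fix a nontrivial relation $\sum_\nu\kappa_\nu\nabla z_\nu^s=0$. Then $\sum_\nu\kappa_\nu z_\nu^s$ is an affine function of the biases alone. It is nonconstant, since the bias of the last unit with $\kappa_\nu\ne0$ has coefficient $\kappa_\nu$. A common zero thus confines the biases to a hyperplane.

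It suffices to treat these generic biases. Approximate any given biases by generic ones, and pass to a subsequence along which the same set of patterns covers $\mathbb R^d$. The defining inequalities are closed, so this set also covers in the limit.

*Vertices.* Each nonempty $P_s$ lies in a translated orthant, so it has a vertex. Exactly $d$ pre-activations vanish there. Fix a set $Z$ of $d$ units, and let $S_Z$ be the set of patterns $s$ for which $P_s$ has a vertex with zero set $Z$. Then $R\le\sum_Z|S_Z|$.

Let $Z$ have $\zeta_k$ units in layer $k$ and $\delta_k$ units in later layers.

*Forward count.* Suppose that $s\in S_Z$ is known on the layers before $k$. This determines the functions $z_\nu^s$ up to layer $k$. The equations from $Z$ in those layers confine the vertex to a known affine subspace of dimension $\delta_k$.

The units of layer $k$ outside $Z$ are nonzero at the vertex, and their signs give their bits. By the bound on cells of a hyperplane arrangement, the number of choices for layer $k$ is at most

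$$2^{\zeta_k}\sum_{j\le\delta_k}\binom{l_k}{j}\le2^{\zeta_k}\rho^{\delta_k}(1+1/\rho)^{l_k}=2^{\zeta_k}\rho^{\delta_k}(85/49)^{l_k}.\tag{5}$$

*Backward count.* Suppose instead that $s\in S_Z$ is known on the layers after $k$, and that layer $k$ is a cut. The later pre-activations are then known affine functions of the output $y\in\mathbb R^{l_k}$ of layer $k$. The $\delta_k$ of them in $Z$ have independent gradients in $x$, hence also in $y$.

At the vertex, $y$ is therefore a nonnegative vector in a known affine subspace of codimension $\delta_k$. Its support gives the bits of layer $k$ outside $Z$. By Lemma 8, the number of choices for layer $k$ is at most

$$2^{\zeta_k}\cdot4\,\rho^{-\delta_k}(9/4)^{l_k}.\tag{6}$$

*Multiplying the counts.* For a layer that is not a cut, use the bound $2^{l_k}$ in both directions. The product over all layers in either direction bounds $|S_Z|$. When we multiply the two products, the powers of $\rho$ in (5) and (6) cancel. Since $(85/49)(9/4)=\gamma^2$ and $\sum_k\zeta_k=l_1$,

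$$|S_Z|^2\le4^{\,l_1+m}\,\gamma^{2T_c}\,4^{\,T-T_c}.$$

Take square roots and sum over the $\binom T{l_1}$ sets $Z$. ∎

## 6. Comparisons of the Three Architectures

Let all layers have width $l$, so that $T=lm$, and allow any input dimension. As $l,m\to\infty$, the factors $(2m)^l$ and $T\binom Tl2^{l+m}$ are both $2^{o(T)}$. Plain nets have $T_c=T$. Residual nets have $T_c\ge T/2$, and $\sqrt{2\gamma}<1.988$.

For all sufficiently large $l$ and $m$, Proposition 1 and Theorems 2(iii), 6 and 7 give the following bounds. They apply to the worst case of both $n(f)$ and $L(f)$.

| Architecture | Lower bound | Upper bound |
|---|---|---|
| Plain | $1.148^T$ | $1.976^T$ |
| Residual, as modelled by An et al. | $1.148^T$ | $1.988^T$ |
| Full skip connections | $(2-o(1))^T$ | $2^T$ |

Three conclusions follow:

1. Both costs are $2^{\Theta(T)}$ for every architecture. The output counts of An et al. are far too large for deep nets, while Theorem 2(i) shows that they can be exponentially too small at depth two.
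2. Full skip connections make the shallow representation exponentially larger than plain nets of the same width and depth can. This confirms a form of the advantage that An et al. set out to show.
3. The placement of the shortcuts matters. Recursion (4) uses uninterrupted identity shortcuts, as in He et al. (2016), with the inputs carried along, and it attains base $2$. The residual model of An et al. passes every shortcut through a rectifier and cannot attain it.

## 7. Conclusion

We have shown that no amount of width makes the transformation to a max-rectifier net cheap. One negatively weighted unit in the second hidden layer can force exponentially many outputs. With full skip connections, the region-by-region transformation is optimal up to a linear factor.

Two gaps remain. For widths $(l,1)$ and unrestricted input dimension, the worst case lies between $2^{l/2-O(\sqrt l)}$ and $2^{l+1}$. We also have not determined the exact bases for plain and residual nets, or whether these two differ.
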